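\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Ff}{\mathcal F}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartriangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ed}{ed}

\begin{document}

\title[Equivalence of genealogies for BMC]{Statistical equivalence of genealogies in bifurcating Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

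\begin{abstract}
This article determines when the shape of the observed genealogy matters for inference on a bifurcating Markov chain. The unknown transition density on $[0,1)^3$ is bounded below, has H\"older smoothness $s$ and has ergodicity rate $\alpha<1$. For $s>1/2$, an arbitrary genealogy with $N$ divisions is asymptotically equivalent, in Le Cam's sense, to a single lineage of length $N$ if and only if $\sum_{u,v}\alpha^{d(u,v)}=o(N^{2-3/(2s+3)})$, where $d$ is the genealogical distance. For every $\alpha$, any genealogy can then be simulated from any other one which has $o(N)$ more divisions. For $s<1/2$ the behaviour is opposite: equivalent genealogies must be isomorphic up to $o(N)$ links. In particular, the full binary tree is equivalent to a lineage exactly when $s>1/2$ and $\alpha<2^{-3/(4s+6)}$.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the objects to be compared. Traits take their values in $[0,1)$. We write $|S|$ for the cardinality of a finite set $S$ and $|I|$ for the length of an interval $I$.

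\subsection{Genealogies in the binary tree}

Let $\GG_m=\{0,1\}^m$, $\TT=\bigcup_{m\ge0}\GG_m$ and $\TT_n=\bigcup_{m\le n}\GG_m$. The root is $\emptyset$. An individual $u\in\GG_m$ has generation $|u|=m$, daughters $u0$ and $u1$ and, if $m\geq1$, a mother $u^-$. The graph distance on $\TT$ is denoted by $d$.

A \emph{genealogy} is a finite set $\A\subset\TT$ which contains $\emptyset$ and the mother of each of its other elements. It lists the individuals whose division is recorded. The two extreme examples are the full tree $\TT_n$ and the \emph{lineage} $\LL_N=\{\emptyset,0,00,\dots,0^{N-1}\}$.

\subsection{Bifurcating Markov chain observed along a genealogy}

Let $\Pp(x,y,z)$ be the joint density of the traits $y$ and $z$ of the daughters of types $0$ and $1$ of a mother with trait $x$. So that no genealogy favours one type, the daughters of $u$ receive the addresses $u0$ and $u1$ in random order, and the type $\tau_u$ of $u0$ is recorded. The \emph{outcome} $Z_u=(X_{u0},X_{u1},\tau_u)$ of a division therefore has the density
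\[
p_x(y,z,0)=\tfrac12\Pp(x,y,z),\qquad p_x(y,z,1)=\tfrac12\Pp(x,z,y).
\]

\begin{defi}
The trait $X_\emptyset$ is uniform on $[0,1)$. Given $X_\emptyset$ and the outcomes of earlier generations, the $Z_u$, $u\in\GG_m$, are independent with densities $p_{X_u}$. To observe the genealogy $\A$ is to observe $X_\emptyset$ and $(Z_u)_{u\in\A}$.
\end{defi}

We write $X_u^\vt$ for the triangle formed by $X_u$ and the traits of its daughters, in the order of their types. Along each line of descent the traits form a Markov chain, the tagged chain, with transition density
\[
\Qq(x,y)=\tfrac12\int\big(\Pp(x,y,z)+\Pp(x,z,y)\big)\,dz .
\]
Up to independent coin tosses, observing $\TT_n$ amounts to observing the usual bifurcating Markov chain (BMC) until generation $n+1$. Observing $\LL_N$ amounts to observing an ordinary Markov chain of triangles.

\subsection{Two quantities attached to genealogies}

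Given $\alpha\in(0,1)$ and a finite set $S\subset\TT$, put
\[
V(S)=\sum_{u,v\in S}\alpha^{d(u,v)} .
\]
This is the Hosoya--Wiener polynomial of $S$. It increases with $S$, and $V(\LL_N)\le 2N/(1-\alpha)$.

For two genealogies of the same size, $\ed(\A,\B)$ is the minimum, over all bijections $f:\B\to\A$, of the number of $u\in\B\setminus\{\emptyset\}$ for which $f(u^-)$ is not the mother of $f(u)$. It is symmetric, and it counts the links which must be cut and reattached to turn one genealogy into the other.

\subsection{Earlier work and the question addressed here}

BMC models go back to Cowan and Staudte \cite{CS}, and their general theory to Guyon \cite{Guyon}. Doumic, Hoffmann, Krell and Robert \cite{DHKR} estimate a division rate both from a lineage and from a full tree. For the tree they need an ergodicity rate below $1/2$. The same restriction appears in the adaptive theory of \cite{BHO}. Some incomplete trees are treated in \cite{HM}. Fluctuations of empirical means on the full tree change regime at the rate $1/\sqrt2$ \cite{BD}. On a general tree, Rohe \cite{Rohe} and Weibel \cite{Weibel} express the variance of such a mean through $V$.

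Our starting point is the paper of Bitseki Penda \cite{BP} on least squares estimation of $\Pp$. The rate obtained there deteriorates when the ergodicity rate exceeds $1/2$. That paper also argues that BMCs differ from classical Markov chains through an interplay between the ergodicity rate and the entropy exponent of the model. These conclusions rest on upper bounds for one estimator. They leave open whether a tree and a chain really carry different information about $\Pp$.

We answer this for all decision problems at once and for genealogies of every shape, using Le Cam's distance \cite{LeCam}. Nonparametric equivalence is known in many models, see for instance \cite{Nussbaum,BCLZ} for independent data and \cite{GN} for autoregression. Smoothness $1/2$ is a familiar boundary in that theory \cite{BZ}. We know of no published comparison of genealogies in this sense.

\section{Comparison of the observation schemes}

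Fix $s>0$, $L\ge2$, $R\ge2$ and $\alpha\in(0,1)$. The parameter set $\Theta$ consists of all transition densities which satisfy the next two assumptions.

\begin{assumption}\label{ass:smooth}
We have $\Pp\ge1/L$ and $\|\Pp\|_{C^s}\le L$, where $\|\cdot\|_{C^s}\ge\|\cdot\|_\infty$ is the usual H\"older norm on the unit cube.
\end{assumption}

\begin{assumption}\label{ass:erg}
The invariant density $\mu$ of $\Qq$ satisfies $\|\Qq^mg-\langle\mu,g\rangle\|_\infty\le R\alpha^m\|g\|_\infty$ for all bounded $g$ and all $m\ge0$.
\end{assumption}

Both $\Qq$ and $\mu$ take their values in $[1/L,L]$. We set
\[
\sigma=\min(s,1),\qquad \gamma=3/s,\qquad D_N=N^{\gamma/(2+\gamma)}=N^{3/(2s+3)} .
\]
For every $r\in(0,1)$, the set $\Theta$ has an $r$-net in the supremum norm with at most $\exp(Cr^{-\gamma})$ elements \cite[Theorem 2.7.1]{VW}. Thus $\gamma$ plays the role of the complexity parameter of \cite{BP}, and $D_N$ is the effective dimension of the model.

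\begin{defi}
Let $\PP^{\A}_{\Pp}$ be the law of the observation of $\A$, and let $\|\cdot\|_{TV}\in[0,1]$ be the total variation distance. The deficiency and the Le Cam distance are
\[
\delta(\A,\B)=\inf_{\mathsf K}\sup_{\Pp\in\Theta}\|\PP^{\A}_{\Pp}\mathsf K-\PP^{\B}_{\Pp}\|_{TV},\qquad
\Delta(\A,\B)=\max\{\delta(\A,\B),\delta(\B,\A)\},
\]
where $\mathsf K$ ranges over Markov kernels which do not depend on $\Pp$.
\end{defi}

For any loss with values in $[0,1]$, a procedure based on $\B$ can be imitated from $\A$, with an excess risk arbitrarily close to $\delta(\A,\B)$ or smaller, uniformly in $\Pp$. The deficiency satisfies the triangle inequality and vanishes when $\B\subset\A$.

The letters $C$, $c$ and $\kappa$ denote positive constants which may change from line to line. They may depend on $s,L,R,\alpha$ and on other fixed parameters, but not on $N$, $\Pp$ or the genealogies.

\section{Comparison inequalities for bifurcating Markov chains}

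We first need two estimates which hold for all subsets of the tree. Write $O_S=\sum_{u\in S}\delta_{X_u}$ for the occupation measure of $S$.

\begin{lem}\label{lem:V}
If $0<\chi<\min\{1/2,\log_2(1/\alpha)\}$, then $V(S)\le C|S|^{2-2\chi}$ for every finite $S\subset\TT$.
\end{lem}

\begin{lem}\label{lem:occ}
Let $s>1/2$, $N\geq 2$, and let $S\subset\TT$ be finite. There is a random variable $G_S\ge0$ with $\E G_S^2\le CV(S)$ such that, with probability at least $1-C/N$,
\[
\big|O_S(I)-|S|\mu(I)\big|\le G_S|I|+C\log N\,\big(\sqrt{|S||I|}+1\big)
\]
for all dyadic intervals $I$ with $|I|\ge1/N$.
\end{lem}

The next theorem places every genealogy between two lineages of almost the same length.

\begin{thm}\label{thm:comp}
Let $s>1/2$ and $\ep\in(0,1/2)$. For every genealogy $\A$ with $N$ divisions and every integer $w$ with $N^{1/2+\ep}\le w<N$,
\[
\max\big\{\delta(\LL_{N+w},\A),\ \delta(\A,\LL_{N-w})\big\}\le C\Big(\frac{V(\A)}{w^2}+N^{-\kappa}\Big).
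\]
\end{thm}

\begin{cor}\label{cor:transfer}
Let $s>1/2$. For every $\alpha<1$ there are $C,\kappa>0$ such that any two genealogies with $|\B|=N$ and $|\A|\ge N+N^{1-\kappa}$ satisfy $\delta(\A,\B)\le CN^{-\kappa}$.
\end{cor}

\begin{rem}
Every estimator, test or confidence set for a Markov chain of triangles can therefore be run on any genealogy, and conversely. The price is a vanishing proportion of the sample and a vanishing additional error probability. On $\Theta$, slow ergodicity thus cannot make a minimax rate in probability worse for a tree than for a slightly shorter chain. The loss for $\alpha>1/2$ in the bound of \cite{BP} is not an intrinsic cost of branching on this class.
\end{rem}

We also need to know how much information $2w$ further divisions add to a lineage. For independent samples this question is studied in \cite{Mammen,AGHSV}.

\begin{lem}\label{lem:amp}
Let $s>1/2$ and $\ep\in(0,1/2)$. For all integers $w$ with $N^{1/2+\ep}\le w<N$,
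\[
\delta(\LL_{N-w},\LL_{N+w})\le C\big(w\sqrt{D_N}/N+N^{-\kappa}\big).
\]
\end{lem}

\section{Study of the equivalence}

We now compare genealogies of exactly the same size. Our main result shows that one number decides whether a genealogy is equivalent to a Markov chain. For $|\A|=N$, put
\[
\mathfrak h(\A)=\frac{D_N\,V(\A)}{N^2}=\frac{N^{\gamma/(2+\gamma)}}{N^2}\sum_{u,v\in\A}\alpha^{d(u,v)} .
\]

\begin{thm}\label{thm:main}
Let $s>1/2$ and $\alpha\in(0,1)$. Every genealogy with $N$ divisions satisfies
\begin{equation}\label{eq:upper}
\Delta(\A,\LL_N)\le C\big(\mathfrak h(\A)^{1/3}+N^{-\kappa}\big).
\end{equation}
Moreover there is $L_0=L_0(s,\alpha)$ such that, for $L\ge L_0$ and for every sequence of genealogies with $|\A_n|\to\infty$,
\[
\Delta(\A_n,\LL_{|\A_n|})\longrightarrow0\quad\Longleftrightarrow\quad \mathfrak h(\A_n)\longrightarrow0 .
\]
\end{thm}

Below smoothness $1/2$, the experiment determines almost the whole shape of the genealogy.

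\begin{thm}\label{thm:rigid}
Let $s\le1/2$ and $\ep\in(0,1)$. If $|\A|=|\B|=N$ and $\ed(\A,\B)\ge\ep N$, then
\[
\delta(\A,\B)\ge1-C_{\ep,s}\,L^{-2}N^{2s-1}-o(1).
\]
The constant depends only on $\ep$ and $s$, and the $o(1)$ is uniform in $\A,\B$ as $N\to\infty$. In particular, for $s<1/2$, two sequences with $|\A_n|=|\B_n|\to\infty$ and $\limsup\delta(\A_n,\B_n)<1$ satisfy $\ed(\A_n,\B_n)=o(|\A_n|)$.
\end{thm}

\begin{cor}\label{cor:phase}
Let $s>0$ and $\alpha\in(0,1)$, and let $L$ be large enough in terms of $s$ and $\alpha$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta(\TT_n,\LL_{|\TT_n|})\to0$.
\item[(ii)] $\max\{\Delta(\A,\B):|\A|=|\B|=N\}\to0$.
\item[(iii)] $s>1/2$ and $\alpha<\alpha_c:=2^{-\gamma/(4+2\gamma)}=2^{-3/(4s+6)}$.
\end{enumerate}
\end{cor}

\begin{rem}
This gives an exact form to the interplay between complexity and ergodicity suggested in \cite{BP}. The transition is neither at $1/2$ nor at $1/\sqrt2$. As $s$ goes from $1/2$ to infinity, $\alpha_c$ increases from $2^{-3/8}$ to $1$.
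\end{rem}

\begin{rem}
The equivalence is global on $\Theta$, and $\mu$ is unknown. Our proof uses that the traits are one-dimensional and that $\Pp$ is bounded below. We do not claim that the exponent $1/3$ in \eqref{eq:upper} is optimal.
\end{rem}

\section{Examples}

Here $s>1/2$ and $L\ge L_0$. For $v\in\A$, let $c_v$ be the sum of $\alpha^{d(u,v)}$ over the descendants $u\in\A$ of $v$, including $v$. Expanding the squares gives
\begin{equation}\label{eq:cv}
V(\A)=c_\emptyset^2+(1-\alpha^2)\sum_{v\in\A\setminus\{\emptyset\}}c_v^2 .
\end{equation}

\subsection{A thinned colony}
Fix $k\ge1$. For $kn$ generations, follow both daughters in every $k$-th generation and only one otherwise. Then $N\asymp2^n$. By \eqref{eq:cv}, $V\le CnN$ if $2\alpha^{2k}\le1$, and $V\asymp(2\alpha^k)^{2n}$ otherwise. Hence this scheme is equivalent to a lineage if and only if $\alpha^k<\alpha_c$.

\subsection{A lineage with a small colony}
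Attach to a lineage a full tree with about $N^\beta$ divisions, where $\beta<1$ and $N$ is the total size. Then $V\ge cN^{2\beta\log_2(2\alpha)}$. If $\alpha>\alpha_c$ and $\beta$ is close to $1$, then $\mathfrak h\to\infty$. Thus a vanishing proportion of the data can destroy the equivalence.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}

To prove \eqref{eq:upper}, we may assume that $\mathfrak h=\mathfrak h(\A)\le1$ and that $N$ is large. Since $\LL_{N-w}\subset\LL_N\subset\LL_{N+w}$, Theorem \ref{thm:comp} and Lemma \ref{lem:amp} with $\ep=1/10$ give
\[
\Delta(\A,\LL_N)\le C\big(V(\A)/w^2+w\sqrt{D_N}/N+N^{-\kappa}\big).
\]
Take $w=\lceil\max\{\mathfrak h^{1/3}N/\sqrt{D_N},N^{3/5}\}\rceil$ and use $D_N\le N^{3/4}$. This proves \eqref{eq:upper}.

For the converse, suppose that along a subsequence $\Delta(\A_n,\LL_N)\to0$ and $\mathfrak h(\A_n)\ge h_0>0$, where $N=|\A_n|$. We derive a contradiction. Write $V=V(\A_n)$, let $D=j^3$ be the largest cube of an integer with $D\le h_0N^2/V$, and put $a=\sqrt{D/N}$. By Lemma \ref{lem:V},
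\begin{equation}\label{eq:scales}
D\to\infty,\qquad D\le D_N,\qquad D\asymp N^2/V,\qquad a\to0,\qquad V/N\to\infty .
\end{equation}

\subsection*{Step 1: a family of transitions}
Choose a smooth function $\varphi$ with $\int\varphi=0$, $\int\varphi^2=1$ and $\|\varphi\|_\infty^2<\min(4,1/\alpha)$, equal to a constant $b>0$ on $[0,1/4]$. A smoothed step function will do. Let
\[
q(x,y)=1+\alpha\varphi(x)\varphi(y),\qquad \Pp_*(x,y,z)=q(x,y)q(x,z).
\]
For $m\ge1$ we have $q^mg-\int g=\alpha^m\varphi\int\varphi g$. So Assumption \ref{ass:erg} holds with $\mu=1$.

Put $U=[0,1/8)$ and $W=[1/8,1/4)$, and split $U\times W^2$ into $D$ equal cubes. Let $\omega\ne0$ be smooth, compactly supported in $(0,1)$, odd about $1/2$ and bounded by $1$. Let $\psi_k$ be the copy of $\psi=\omega\otimes\omega\otimes\omega$ carried affinely to the $k$-th cube. Define
\[
\Pp_\theta=\Pp_*\cdot f_\theta,\qquad f_\theta=1+a\sum_{k\le D}\theta_k\psi_k,\qquad\theta\in\{-1,1\}^D .
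\]
Since $\Pp_*$ is constant on $U\times W^2$, each $\Pp_\theta$ is a transition density with tagged kernel $q$. The bound $D\le D_N$ gives $aj^s\le1$. Hence $\Pp_\theta\in\Theta$ if $L\ge L_0(s,\alpha)$ and $n$ is large.

Call a division \emph{informative} if $X_u^\vt\in U\times W^2$, and let $M$ be the number of informative divisions. Let $\mathcal C$ be the $\sigma$-field which records the types and, for each observed trait, whether it lies in $U$, in $W$ or in neither. Under $\Pp_*$ and given $\mathcal C$, the traits in $U$ and $W$ are independent and uniform on these intervals. Informative triangles share no individual, because $U\cap W=\varnothing$. They are therefore independent and uniform on $U\times W^2$.

The likelihood ratio of $\Pp_\theta$ to $\Pp_*$ is the product of $f_\theta$ over these triangles, and it has conditional mean $1$. So the law of $M$ does not depend on $\theta$. Given $M$, the informative triangles form an independent sample from the density $f_\theta$ relative to the uniform law on $U\times W^2$.

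\subsection*{Step 2: the number of informative divisions}
We work under $\Pp_*$ with any genealogy $\A$ of size $N$. Put $\Phi=\sum_{u\in\A}\varphi(X_u)$ and $\lambda=|W|^2(1+\alpha b^2)^2$. The three variables
\[
M-\lambda O_\A(U),\qquad O_\A(U)-|U|\Big(N+b\sum_{u\ne\emptyset}\alpha\varphi(X_{u^-})\Big),\qquad \Phi-\sum_{u\ne\emptyset}\alpha\varphi(X_{u^-}),
\]
where $u$ runs over $\A$, are sums of $N$ bounded martingale differences. With $m_0=\lfloor\lambda|U|N\rfloor$, we obtain
\[
\|M-m_0-\lambda b|U|\Phi\|_2\le C\sqrt N .
\]
Also $\Phi=c_\emptyset\varphi(X_\emptyset)+\sum_{v\ne\emptyset}c_v(\varphi(X_v)-\alpha\varphi(X_{v^-}))$. This is a martingale, because sisters are conditionally independent under $\Pp_*$. By \eqref{eq:cv}, $\E\Phi^2=V(\A)$, and Azuma's inequality gives $\E\Phi^4\le CV(\A)^2$. The Paley--Zygmund inequality and \eqref{eq:scales} now yield the following.
\begin{equation}\label{eq:M}
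\begin{gathered}
\text{For $\A_n$, $(M-m_0)/\sqrt V$ is tight, and no subsequence of it tends to $0$ in probability.}\\
\text{For $\LL_N$, $(M-m_0)/\sqrt V$ tends to $0$ in probability.}
\end{gathered}
\end{equation}

\subsection*{Step 3: the information density}
Let $\theta$ be uniform on $\{-1,1\}^D$. The information density of an experiment is the logarithm of the ratio between the likelihood at $\theta$ and the averaged likelihood. Let $\imath(m)$ be the information density of the first $m$ terms of a sequence $T_1,T_2,\dots$ sampled independently from $f_\theta$. By Step 1, the information density $\imath_\A$ of a genealogy has the law of $\imath(M)$, with $M$ independent of the process $\imath(\cdot)$.

Given $T_1,\dots,T_m$, the $\theta_k$ are independent with means
\[
\hat\theta_{k,m}=\tanh\Big(\sum_{i\le m}\operatorname{artanh}(a\psi_k(T_i))\Big).
\]
The increment $\imath(m+1)-\imath(m)$ equals $\log(f_\theta/f_{\hat\theta_m})(T_{m+1})$ and is bounded by $Ca$. Its mean given $\theta,T_1,\dots,T_m$ is
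\[
K_m=\frac1D\sum_kF(\theta_k,\hat\theta_{k,m}),\qquad F(t,v)=\int_{[0,1]^3}(1+at\psi)\log\frac{1+at\psi}{1+av\psi}.
\]
We have $\partial_vF=a^2(v-t)\int\psi^2/(1+av\psi)$. So $F(t,v)\asymp a^2(t-v)^2$ on $[-1,1]^2$, and $F$ is $Ca^2$-Lipschitz in $v$.

Let $m\le N$, so that $ma^2\le D$. The argument of $\tanh$ then has a bounded second moment. Hence $\E(\theta_k-\hat\theta_{k,m})^2=\E(1-\hat\theta_{k,m}^2)\ge c$, and $\E K_m\asymp a^2$. Changing one $T_i$ changes at most two of the $\hat\theta_{k,m}$, each by at most $Ca$. It therefore changes $K_m$ by at most $Ca^3/D$. By reflection inside the cubes, the law of $K_m$ given $\theta$ does not depend on $\theta$. The Efron--Stein inequality thus gives $\operatorname{Var}K_m\le Ca^4/D$.

Write $\bar\imath(m)=\E\imath(m)$. For $0\le m\le m'\le N$ we have shown that
\begin{align}
\bar\imath(m')-\bar\imath(m)&\asymp a^2(m'-m),\label{eq:drift}\\
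\|(\imath-\bar\imath)(m')-(\imath-\bar\imath)(m)\|_2&\le Ca\sqrt{m'-m}+Ca^2(m'-m)/\sqrt D.\label{eq:noise}
\end{align}
Put
\[
Y_n=\frac{\imath(m_0)-\bar\imath(m_0)}{\sqrt D},\qquad Y_n'=\frac{\bar\imath(M)-\bar\imath(m_0)}{\sqrt D}.
\]
These variables are independent, and $Y_n$ is bounded in $L^2$ by \eqref{eq:noise}. By \eqref{eq:scales} and \eqref{eq:drift}, $|Y_n'|\asymp|M-m_0|/\sqrt V$. In particular $a^2|M-m_0|=O_\PP(\sqrt D)$, so \eqref{eq:noise} gives
\[
(\imath(M)-\bar\imath(m_0))/\sqrt D=Y_n+Y_n'+O_\PP(D^{-1/4}).
\]
By \eqref{eq:M}, along a further subsequence the left side converges in law to some $Y$ for the lineage, and to $Y+Y'$ for $\A_n$. Here $Y'$ is independent of $Y$ and $\PP(Y'\ne0)>0$.

\subsection*{Step 4: conclusion}
For any two genealogies, $t\in\mathbb R$ and $r>0$, we claim that
\begin{equation}\label{eq:spectrum}
\PP(\imath_\B>t+r)\le\PP(\imath_\A>t)+e^{-r}+\delta(\A,\B).
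\end{equation}
Indeed, apply a kernel to the data of $\A$, and let $\imath'$ be the function $\imath_\B$ evaluated at $\theta$ and at the output. If $\theta$ were independent of the data, $e^{\imath'}$ would have mean $1$. On $\{\imath_\A\le t\}$, the true joint law has density at most $e^t$ with respect to this product law. So $\PP(\imath_\A\le t,\ \imath'>t+r)\le e^{-r}$. Optimizing over the kernel proves \eqref{eq:spectrum}.

Apply \eqref{eq:spectrum} in both directions with $r=D^{1/4}$. Since $\Delta(\A_n,\LL_N)\to0$, the variables $Y+Y'$ and $Y$ have the same law. The characteristic function of $Y'$ then equals $1$ near the origin, so $Y'=0$ almost surely. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rigid}}

Put $\lambda=\ep/12$ and $j=\lceil N/\lambda\rceil$. Split $[0,1)$ into $j$ equal cells and $[0,1)^3$ into the corresponding $j^3$ cubes. Let $k(T)$ be the cube containing the point $T$, and set
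\[
\psi(x,y,z)=\sin(2\pi jx)\sin(2\pi jy)\sin(2\pi jz),\qquad \Pp_\theta(T)=1+a\theta_{k(T)}\psi(T),
\]
where the $\theta_k$ are independent uniform signs and $a=c_0Lj^{-s}$. The function $T\mapsto\theta_{k(T)}\psi(T)$ is bounded by $1$ and is Lipschitz with constant $O(j)$. Also $\Qq\equiv1$. Hence $\Pp_\theta\in\Theta$ for a small absolute constant $c_0$ and large $N$.

Under every $\Pp_\theta$, the types, the cells of the $2N+1$ traits and the numbers $|\sin(2\pi jX_u)|$ have the same joint law as under $\Pp\equiv1$. To see this, average the likelihood over the signs of the sines, starting from the last generation.

Choose $\lambda'>0$, depending only on $\lambda$, such that $\{\psi^2<\lambda'\}$ has volume $\lambda$. Call the data of a genealogy \emph{good} if:
\begin{enumerate}
\item[(a)] its $N$ triangles lie in distinct cubes;
\item[(b)] $|\sum_u\psi(X_u^\vt)^2-N/8|\le N^{2/3}$;
\item[(c)] at most $2\lambda N$ triangles have $\psi^2<\lambda'$;
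\item[(d)] at most $3\lambda N$ mothers share their cell with another observed individual.
\end{enumerate}
Condition (a) fails with probability at most $N^2/j^3$. The sums in (b), (c) and (d) have means $N/8$, $\lambda N$ and at most $2\lambda N$. Their variances are $O(N)$ by the Efron--Stein inequality. So the data are good with probability $1-o(1)$.

For data on $\B$ with triangles $(T_u)$, put $\Sigma=\sum_{u\in\B}\theta_{k(T_u)}\psi(T_u)$. Consider the event
\[
\Omega=\{\text{the data on $\B$ are good and }\Sigma\ge aN(1/8-\lambda\lambda'/4)\}.
\]
Given genuine good data, the $\theta_k$ are independent. Their mean is $a\psi(T)$ on a cube containing an observed triangle $T$, and $0$ on the other cubes. By (b) and Chebyshev's inequality, genuine data satisfy $\PP(\Omega)\ge1-C_\ep/(a^2N)-o(1)$.

Now let the data on $\B$ be produced by a kernel from the data $(X_v^\vt)$ on $\A$, and suppose that both are good. Call $u\in\B$ \emph{matched} if $T_u$ lies in the same cube as some $X^\vt_{f(u)}$. By (a), this defines an injection $f$, which we extend to a bijection from $\B$ to $\A$.

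If $u$ and $u^-$ are matched, then $X_{f(u)}$ lies in the same cell as a daughter of $f(u^-)$. So $f(u)$ is that daughter, unless it is one of the mothers counted in (d). Each division belongs to at most three links. Since $\ed(\A,\B)\ge12\lambda N$, at least $3\lambda N$ divisions are unmatched. By (c), at least $\lambda N$ of these have $\psi(T_u)^2\ge\lambda'$.

Given both data sets, $\theta$ follows its posterior law given the data on $\A$. So $\Sigma$ has conditional variance at most $N$. By $xy\le(x^2+y^2)/2$ and (b), its conditional mean is
\[
a\sum_{u\text{ matched}}\psi(T_u)\psi(X_{f(u)}^\vt)\le a\big(N/8+N^{2/3}-\lambda\lambda'N/2\big).
\]
Hence simulated data satisfy $\PP(\Omega)\le C_\ep/(a^2N)+o(1)$, whatever the kernel. As $a^2N\ge c_{\ep,s}L^2N^{1-2s}$, the theorem follows. \qed

\subsection{Proof of Corollaries \ref{cor:transfer} and \ref{cor:phase}}

For Corollary \ref{cor:transfer}, take $\chi$ as in Lemma \ref{lem:V}, $w=\lceil N^{1-\chi/2}\rceil$ and $\kappa<\chi/2$. For large $N$ we can discard divisions of $\A$ until $|\A|=N+2w$. Then $\delta(\A,\B)\le\delta(\A,\LL_{N+w})+\delta(\LL_{N+w},\B)$. Apply Theorem \ref{thm:comp} with $\ep=1/5$ to both terms, and decrease $\kappa$ if necessary.

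We turn to Corollary \ref{cor:phase}. Under (iii), Lemma \ref{lem:V} applies with some $\chi>3/(4s+6)$, and \eqref{eq:upper} gives (ii). Clearly (ii) implies (i).

Suppose that (iii) fails, and put $N=|\TT_n|$. If $s>1/2$, then $\alpha\ge\alpha_c$. Since $V(\TT_n)\ge V(\GG_n)\ge(2\alpha)^{2n}$, we get $\mathfrak h(\TT_n)\ge c(\alpha/\alpha_c)^{2n}$, and Theorem \ref{thm:main} excludes (i). If $s\le1/2$, note that the links of $\LL_N$ have distinct mothers, while only $(N-1)/2$ elements of $\TT_n$ have a daughter in $\TT_n$. So $\ed(\TT_n,\LL_N)\ge(N-1)/2$, and Theorem \ref{thm:rigid} excludes (i) for large $L$. \qed

\subsection{Proof of Theorem \ref{thm:comp}}\label{sec:comp}

We convert successive portions of one genealogy into independent outcomes at prescribed traits, and then convert these into portions of the other genealogy.

List the divisions of each genealogy with mothers before daughters. A \emph{block} is a set of consecutive divisions in this list. Its \emph{past} consists of $X_\emptyset$ and the earlier outcomes. A \emph{design} $\xi$ is a finite list of $|\xi|$ points of $[0,1)$, also viewed as a counting measure. In the experiment $\Ff(\xi)$, one observes independent outcomes with densities $p_x$, $x\in\xi$.

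We say that one experiment is \emph{converted} into another \emph{with error} $e$ if a kernel maps the first law to within $e$ of the second in total variation. The hypotheses and the errors below may involve the true $\Pp$. The kernels never do.

Assumption \ref{ass:smooth} gives, for any density $g$,
\begin{equation}\label{eq:KL}
\|p_x-p_{x'}\|_\infty\le C|x-x'|^\sigma,\qquad \KL(g\,\|\,p_x)\le C\|g-p_x\|_2^2 .
\end{equation}
We also use the following \emph{sequential bound}. The squared total variation distance between the law of a simulated sequence and a target law is at most the sum of the expected Kullback--Leibler divergences between their successive conditional laws. On the simulated side, one may condition on additional hidden variables. This follows from Pinsker's inequality, the chain rule and convexity.

\subsection*{Step 1: changing the design}

\begin{lem}\label{lem:design}
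Let $\ell\le h\le1$ be dyadic lengths and $\rho,\Gamma>0$. Let $\xi,\zeta$ be designs such that $\xi(J)\ge\zeta(J)$ for all dyadic $J$ of length $h$. Suppose that
\[
|\xi(I)-\rho\mu(I)|+|\zeta(I)-\rho\mu(I)|\le\Gamma\sqrt{|I|}
\]
for all dyadic $I$ with $\ell\le|I|\le h$. Then a kernel depending only on $\xi,\zeta,\ell,h$ converts $\Ff(\xi)$ into $\Ff(\zeta)$ with squared error at most
\[
C|\zeta|\ell^{2\sigma}+C\big(\Gamma^2/\rho+\log(2+|\zeta|)\big)h^{2\sigma-1}.
\]
\end{lem}

\begin{proof}
We combine a dyadic coupling in the style of \cite{DSS} with the device, used for online matching in \cite{GGPW}, of keeping the unused points uniformly distributed.

Fix $J$ of length $h$ with $\zeta(J)>0$. For probability measures $a,b$ on $J$, let
\[
H_j(a,b)^2=\sum_I\big(\sqrt{a(I)}-\sqrt{b(I)}\big)^2,
\]
where $I$ runs over the $2^j$ dyadic subintervals of $J$ of length $2^{-j}h$. Here $1\le j\le j_*=\log_2(h/\ell)$. We use twice the inequality, for nonzero Euclidean vectors,
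\begin{equation}\label{eq:norm}
\|u\|\cdot\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\| .
\end{equation}

\emph{A coupling.} Draw $x$ from $a$, and let $J=I_0\supset I_1\supset\cdots$ be the dyadic intervals containing it. We build nested intervals $I_j'$, starting from $I'_0=J$. If $I'_{j-1}=I_{j-1}$, we take for $I'_j$ the sibling of $I_j$ with probability
\[
q_j(x)=\big(1-b(I_j\mid I_{j-1})/a(I_j\mid I_{j-1})\big)_+,
\]
and we take $I'_j=I_j$ otherwise. Set $q_j(x)=0$ if $b(I_{j-1})=0$. Once the two sequences have separated, $I'_j$ is drawn according to $b(\cdot\mid I'_{j-1})$. Finally, $x'$ is drawn from $b(\cdot\mid I'_{j_*})$.

Given the two sequences up to level $j-1$, the interval $I_j$ has law $a(\cdot\mid I_{j-1})$. Hence $I'_j$ has law $b(\cdot\mid I'_{j-1})$, and $x'$ has law $b$. Moreover,
\begin{equation}\label{eq:coupling}
\E[|x-x'|^\sigma\mid x]\le\ell^\sigma+\sum_{j\le j_*}(2^{1-j}h)^\sigma q_j(x),\qquad \int q_j^2\,da\le16H_j(a,b)^2 .
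\end{equation}
The second bound uses $(t-t')_+^2/t\le4(\sqrt t-\sqrt{t'})^2$, followed by \eqref{eq:norm} inside each interval of level $j-1$.

\emph{The kernel.} Suppose that $k$ points of $\zeta$ in $J$ have not yet received an outcome. Let $a_k$ be the uniform law on them, and $b_k$ the uniform law on the unused points of $\xi$ in $J$. Draw $(x,x')$ from the above coupling of $a_k$ and $b_k$, choosing uniformly among coinciding points. Give to $x$ the outcome observed at $x'$, and remove both points.

At each step, each of the two removed points is uniform among those which remain. So the remaining points of each design form a uniform random subset, of size at least $k$. Let $a$ and $b$ be the initial laws. The hypergeometric variance gives $\E H_j(a_k,a)^2\le2^j/k$ and $\E H_j(b_k,b)^2\le2^j/k$.

Our hypothesis gives $(\sqrt{\xi(I)}-\sqrt{\rho\mu(I)})^2\le L\Gamma^2/\rho$, and the same for $\zeta$. Comparing $a$ and $b$ with $\mu(\cdot\mid J)$ through \eqref{eq:norm}, and using $\xi(J)\ge\zeta(J)$, we get $H_j(a,b)^2\le C2^j\Gamma^2/(\rho\zeta(J))$. Since $\sigma>1/2$, \eqref{eq:coupling} and Minkowski's inequality give
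\begin{equation}\label{eq:step}
\E\Big[\big(\E[|x-x'|^\sigma\mid x,a_k,b_k]\big)^2\Big]\le C\ell^{2\sigma}+Ch^{2\sigma}\Big(\frac{\Gamma^2}{\rho\,\zeta(J)}+\frac1k\Big).
\end{equation}

We compare the output with $\Ff(\zeta)$ revealed in a uniformly random order inside each $J$. Given all earlier steps, the point $x$ has the correct law. Its outcome has the mixture density $\E[p_{x'}\mid x,a_k,b_k]$, because $x'$ is not revealed. By \eqref{eq:KL}, the expected divergence of this mixture from $p_x$ is at most a constant times \eqref{eq:step}. Sum over $k\le\zeta(J)$ and over the $1/h$ intervals $J$, and apply the sequential bound.
\end{proof}

\subsection*{Step 2: absorbing a block into a design}

Fix a block $S$, its past, a design $\xi$ and a dyadic length $\ell$. The dyadic intervals of length $\ell$ are called bins. Let $\xi\ominus S$ be the random design obtained by deleting the first $\min\{O_S(B),\xi(B)\}$ points of $\xi$ in every bin $B$. In the experiment $\Ee(S,\xi)$, one observes the block $S$ and then, with fresh randomness, $\Ff(\xi\ominus S)$.

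\begin{lem}\label{lem:stack}
Put $e=C((|S|+|\xi|)\ell^{2\sigma})^{1/2}$. Given the past, $\Ee(S,\xi)$ is converted into $\Ff(\xi)$ with error $e$. Conversely, $\Ff(\xi)$ is converted into $\Ee(S,\xi)$ with error
\[
e+\PP\big(O_S(B)>\xi(B)\text{ for some bin }B\mid\text{past}\big).
\]
\end{lem}

\begin{proof}
In both experiments, replace $p_x$ by the density at the left endpoint of the bin of $x$. By \eqref{eq:KL} and the sequential bound, the resulting change is absorbed in $e$.

We now use the classical stack representation of a Markov chain \cite{Bill}. Attach to each bin an infinite stack of independent outcomes. The first $\xi(B)$ entries of the stacks realize $\Ff(\xi)$. Generate the block by giving to each division $u$ the first unread entry of the stack of the bin of $X_u$. Given the block, the unread entries are independent with their original laws. The entries of ranks $O_S(B)+1,\dots,\xi(B)$ therefore realize $\Ff(\xi\ominus S)$.

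In this realization, the observation of $\Ff(\xi)$ is always a known function of that of $\Ee(S,\xi)$. The converse holds whenever $O_S(B)\le\xi(B)$ for all bins.
\end{proof}

\subsection*{Step 3: converting a block in both directions}

Let $N$ be large and $N^{1/2+\ep}\le w\le N$. Put
\[
\eta=\frac{\ep(2\sigma-1)}{20},\quad \Lambda=N^{2\eta},\quad k=\lceil2/\eta\rceil,\quad K=\lceil6L\rceil,\quad K'=\lceil(2k+2)KL\rceil .
\]
A design $\xi$ is \emph{$m$-regular} if, for all dyadic $I$ with $|I|\ge1/N$,
\[
|\xi(I)-m\mu(I)|\le e_m(I):=Lw|I|+\Lambda\big(\sqrt{m|I|}+1\big).
\]
The empty design is $m$-regular for $m\le w$. A block $S$ is \emph{regular} if $O_S$ is $|S|$-regular. By Lemma \ref{lem:occ},
\begin{equation}\label{eq:irreg}
\PP(S\text{ is not regular})\le CV(S)/w^2+C/N .
\end{equation}

Given $m\le N$, put $m_0=m$ and $m_{i+1}=\lfloor m_iN^{-\eta}\rfloor$, so that $m_k=0$. Suppose that we are given \emph{pilot designs} $\pi_{m_i}$ with $|\pi_{m_i}|\le m_i$. Let $\upsilon_j$ be the equispaced design with $jKw$ points, and set
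\[
\xi_i^\pm=\pi_{m_i}+\upsilon_{k+1\pm i}\quad(0\le i\le k),\qquad \xi[m]=\xi_0^+=\xi_0^- .
\]
Split a block $S$ of size $m$ into consecutive blocks $S_1,\dots,S_k$ with $|S_i|=m_{i-1}-m_i$. When it is needed, $S_{k+1}$ is the block formed by the $K'w$ divisions which follow $S$.

\begin{lem}\label{lem:block}
Fix the past of $S$ and the pilot designs, and suppose that each $\pi_{m_i}$ is $m_i$-regular. Let $b_i$ be the conditional probability that $S_i$ is not regular.
\begin{enumerate}
\item[(i)] $\Ff(\xi[m])$ is converted into $S$ with error $C(N^{-2\eta}+b_1+\dots+b_k)$.
\item[(ii)] $S\cup S_{k+1}$ is converted into $\Ff(\xi[m])$ with error $C(N^{-2\eta}+b_1+\dots+b_{k+1})$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Ee_i^\pm$ be the experiment in which one observes $S_1,\dots,S_i$ and, independently, $\Ff(\xi_i^\pm)$. We show that $\Ee^-_{i-1}$ is converted into $\Ee^-_i$, and $\Ee^+_i$ into $\Ee^+_{i-1}$, each with error $C(N^{-2\eta}+b_i)$.

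Put $t=m_{i-1}+w$ and $\rho=m_i+w$. Then $w\le\rho\le t\le2N$ and $t\le N^\eta\rho$. Choose dyadic lengths with
\[
\ell\le\Lambda^3t/\rho^2<2\ell,\qquad h\le\Lambda^3t/w^2<2h .
\]
Then $\max(1/N,1/t)\le\ell\le h\le2N^{6\eta-2\ep}<1$. As $N\to\infty$,
\begin{equation}\label{eq:e}
\begin{aligned}
e_t(I)&\le Lw\ell+o(\rho\ell)&&\text{if }|I|=\ell,\\
e_t(I)&\le(L+o(1))wh&&\text{if }|I|=h,\\
e_t(I)&\le C\Lambda^{3/2}\sqrt{t|I|}&&\text{if }\ell\le|I|\le h.
\end{aligned}
\end{equation}
If $S_i$ is regular, then for all dyadic $I$ with $|I|\ge\ell$,
\begin{align}
\big|(\xi^\pm_{i-1}-O_{S_i})(I)-m_i\mu(I)-(k+1\pm(i-1))Kw|I|\big|&\le3e_t(I),\label{eq:res}\\
\big|\xi^\pm_i(I)-m_i\mu(I)-(k+1\pm i)Kw|I|\big|&\le2e_t(I).\label{eq:next}
\end{align}
Since $K\ge6L$ and $\mu\ge1/L$, these bounds have three consequences.

First, \eqref{eq:res} and the first line of \eqref{eq:e} show that $\xi^\pm_{i-1}(B)\ge O_{S_i}(B)$ for every bin. So $\zeta^\pm:=\xi^\pm_{i-1}\ominus S_i$ agrees with $\xi^\pm_{i-1}-O_{S_i}$ on dyadic intervals of length at least $\ell$.

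Second, the second line of \eqref{eq:e} gives $\zeta^-(J)\ge\xi_i^-(J)$ and $\xi^+_i(J)\ge\zeta^+(J)$ for dyadic $J$ of length $h$. Indeed, both differences are at least $Kwh-5e_t(J)>0$.

Third, each pair $\zeta^\pm,\xi_i^\pm$ satisfies the remaining hypothesis of Lemma \ref{lem:design} with $\Gamma=C\Lambda^{3/2}\sqrt t$.

The squared errors in Lemmas \ref{lem:design} and \ref{lem:stack} are controlled by
\begin{equation}\label{eq:errors}
t\ell^{2\sigma}\le N^{16\eta}t^{1-2\sigma}\le N^{-4\eta},\qquad
(\Gamma^2/\rho+\log N)h^{2\sigma-1}\le CN^{7\eta+6\eta-40\eta}.
\end{equation}
To pass from $\Ee^-_{i-1}$ to $\Ee^-_i$, convert $\Ff(\xi^-_{i-1})$ into $\Ee(S_i,\xi^-_{i-1})$ by Lemma \ref{lem:stack}. Then, conditionally on the blocks, convert $\Ff(\zeta^-)$ into $\Ff(\xi^-_i)$ by Lemma \ref{lem:design}.

To pass from $\Ee^+_i$ to $\Ee^+_{i-1}$, reverse the order. Conditionally on the blocks, convert $\Ff(\xi^+_i)$ into $\Ff(\zeta^+)$. Then convert $\Ee(S_i,\xi^+_{i-1})$ into $\Ff(\xi^+_{i-1})$. Whenever a kernel runs out of points, its output is arbitrary. In both cases the error is at most $C(N^{-2\eta}+b_i)$.

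Composing the first conversions and discarding $\Ff(\xi_k^-)$ proves (i). For (ii), it remains to produce $\Ff(\xi^+_k)=\Ff(\upsilon_{2k+1})$ from $S_{k+1}$, conditionally on its past. Take bins with $\ell\le\Lambda^3/w<2\ell$. If $S_{k+1}$ is regular, then in every bin
\[
O_{S_{k+1}}(B)\ge(K'/L-L-o(1))w\ell\ge\upsilon_{2k+1}(B).
\]
So $\upsilon_{2k+1}\ominus S_{k+1}$ is empty, and the first conversion of Lemma \ref{lem:stack} needs only the block. Since $w\ell^{2\sigma}\le N^{-4\eta}$, this proves (ii).
\end{proof}

\subsection*{Step 4: pilot designs}

The density $\mu$ is unknown, so the pilots must be computed from data. Suppose that the first $t\le N$ divisions of a lineage are available. For $m\le N^\eta t$, let $\pi_m$ consist of the quantiles of orders $(i-1/2)/m$, $1\le i\le m$, of $O_{\LL_t}/t$. Then $|\pi_m(I)-(m/t)O_{\LL_t}(I)|\le1$ for all dyadic $I$.

Since $V(\LL_t)\le Ct$, the event of Lemma \ref{lem:occ} holds together with $G_{\LL_t}\le N^\eta\sqrt t$, except with probability $CN^{-2\eta}$. In that case $(m/t)G_{\LL_t}\le N^{1/2+2\eta}\le w$. The other error terms are at most $CN^\eta\log N\,(\sqrt{m|I|}+1)$. Hence
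\begin{equation}\label{eq:pilot}
\PP(\pi_m\text{ is $m$-regular for all }m\le N^\eta t)\ge1-CN^{-2\eta}.
\end{equation}

\subsection*{Step 5: conclusion}

Put $C_1=(k+1)K'$. We convert a source genealogy into a target genealogy, where the pair is either $(\LL_{N+C_1w},\A)$ or, when $C_1w<N$, $(\A,\LL_{N-C_1w})$.

Split the target into blocks. The first has size $w$. Once $t$ divisions have been covered, the next block has size $\lfloor N^\eta t\rfloor$. The last block is truncated. There are at most $k+1$ blocks, so the source can be split into corresponding blocks, each longer by $K'w$.

Copy the root trait, and treat the blocks in order. For a target block of size $m$, convert the source block into $\Ff(\xi[m])$ by Lemma \ref{lem:block}(ii). Then convert this into the target block by Lemma \ref{lem:block}(i), using the simulated past. For the first block the pilots are empty. Afterwards they are computed from the first $t$ divisions of the lineage, whether it is the source or the simulated target.

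The simulated past is a function of the source past and of independent randomization. So, given both pasts, the next source block has its true conditional law, and the pilots are fixed. By Lemma \ref{lem:block}, the conditional error at this stage is at most $g(\text{source past})+g'(\text{target past})$ for some functions $g,g'$ with values in $[0,1]$. The indicator that a pilot is not regular is included in the function attached to the lineage. By \eqref{eq:irreg}, \eqref{eq:pilot} and the monotonicity of $V$, the expectations of $g$ and $g'$ under the true laws are at most
\[
e=C\big(V(\A)/w^2+N^{-2\eta}\big).
\]

Let $d_i$ be the total variation error of the first $i$ simulated blocks. The expectation of $g'$ under the simulated law is at most $e+d_i$. Therefore $d_{i+1}\le2d_i+2e$. As the number of blocks is bounded, the final error is at most $Ce$. The theorem follows on replacing $\ep$ by $\ep/2$ and then $w$ by $\lfloor w/C_1\rfloor$. Small values of $N$ are absorbed in the constant. \qed

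\subsection{Proof of Lemma \ref{lem:amp}}

We keep the notation of Section \ref{sec:comp}. We may assume that $N$ is large and that $w\le cN$ for a small $c$, since otherwise the bound is trivial.

Copy the first $t=\lfloor N/2\rfloor$ divisions and compute the pilots from them. Put $m=N-w-t-K'w$ and $m'=N+w-t$. By Lemma \ref{lem:block}, the rest of $\LL_{N-w}$ is converted into $\Ff(\xi[m])$, and $\Ff(\xi[m'])$ is converted into the rest of $\LL_{N+w}$. By \eqref{eq:irreg} and \eqref{eq:pilot}, the mean errors are at most $CN^{-2\eta}$. It remains to convert $\Ff(\xi[m])$ into $\Ff(\xi[m'])$ when the pilots are regular.

Delete each point of $\xi[m']$ independently with probability $r=K''w/N\le1/2$, where $K''$ is a large constant. Call the remaining design $\zeta$. Choose dyadic lengths with $\ell\le\Lambda^3/N<2\ell$ and $h\le\Lambda^3N/w^2<2h$. For dyadic $I$ with $|I|\ge\ell$ we have $\xi[m'](I)\le CN|I|$. By Bernstein's inequality, except with probability $C/N$, all these intervals satisfy $|\zeta(I)-(1-r)\xi[m'](I)|\le e_N(I)$. Then, for dyadic $J$ of length $h$,
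\[
\xi[m](J)-\zeta(J)\ge\big(rm'-(K'+2)w\big)\mu(J)-3e_N(J)\ge0,
\]
provided that $K''$ is large enough. Lemma \ref{lem:design} applies with $\rho=m$ and $\Gamma=C\Lambda^{3/2}\sqrt N$. As in \eqref{eq:errors}, it converts $\Ff(\xi[m])$ into $\Ff(\zeta)$ with error $CN^{-2\eta}$.

We now fill in the deleted outcomes. The idea of hiding synthetic observations at random positions comes from sample amplification \cite{AGHSV}. We generate them with the Bayes mixture of Yang and Barron \cite{YB}.

Put the uniform prior on a net of $\Theta$ with radius $\sqrt{D_N/N}$ and at most $e^{CD_N}$ elements. Enumerate the points $x_i$ of $\xi[m']$. Let $\hat p_i$ be the posterior predictive density at $x_i$, given the retained outcomes of smaller index. Keep the outcome at $x_i$ if this point was retained, and draw it from $\hat p_i$ otherwise.

Condition on the deletions, and bound the mixture density from below by the term of the net point closest to $\Pp$. The chain rule and \eqref{eq:KL} give
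\[
\E\sum_{i\text{ retained}}\KL(p_{x_i}\|\hat p_i)\le CD_N .
\]
The density $\hat p_i$ is independent of whether $x_i$ is deleted, so the sum over all $i$ has expectation at most $2CD_N$. The densities are uniformly bounded, and therefore $\sum_i\E\|\hat p_i-p_{x_i}\|_2^2\le CD_N$.

Given the earlier deletions and outputs, the $i$-th output has density $(1-r)p_{x_i}+r\hat p_i$. By \eqref{eq:KL} and the sequential bound, the squared error of the output, with the deletions forgotten, is at most $Cr^2D_N$. This proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:V}}

Take $0<\beta\le\alpha$ with $\beta<1/\sqrt2$. From a vertex $u$, at most $2^j$ vertices are reached by $i$ steps up followed by $j$ steps down. By symmetry and $1\le(x+x^{-1})/2$,
\[
\sum_{u,v\in S}\beta^{d(u,v)}\le\sum_{u,v\in S}\beta^{d(u,v)}2^{(|u|-|v|)/2}\le|S|\sum_{i,j\ge0}(\sqrt2\beta)^{i+j}\le C|S| .
\]
For all $d,r\ge0$ we have $\alpha^d\le(\alpha/\beta)^r\beta^d+\alpha^r$. Choosing $\beta^r=1/|S|$ gives $V(S)\le C|S|^{2-\log\alpha/\log\beta}$. Take $\beta=\alpha$ if $\alpha<1/\sqrt2$, and take $\beta$ close to $1/\sqrt2$ otherwise. \qed

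\subsection{Proof of Lemma \ref{lem:occ}}

The root contributes at most $1$, so we may assume that $\emptyset\notin S$. Let $f$ be bounded with $\langle\mu,f\rangle=0$. Conditioning on the division of the last common ancestor of $u$ and $v$, and using Assumption \ref{ass:erg}, we get $|\E f(X_u)f(X_v)|\le C\|f\|_\infty^2\alpha^{d(u,v)}$. Since $d(u^-,v^-)\ge d(u,v)-2$,
\[
\E\Big(\sum_{u\in S}f(X_{u^-})\Big)^2\le C\|f\|_\infty^2V(S).
\]
Put $g(y)=\sum_{u\in S}(\Qq(X_{u^-},y)-\mu(y))$ and $G_S=\sup_y|g(y)|$. The function $\Qq(\cdot,y)-\mu(y)$ is centred under $\mu$ and is uniformly $\sigma$-H\"older in $y$. Hence $g$ is continuous,
\[
\E g(0)^2\le CV(S)\qquad\text{and}\qquad\E(g(y)-g(y'))^2\le CV(S)|y-y'|^{2\sigma}.
\]
Chaining along the dyadic points gives
\[
\|G_S\|_2\le C\sqrt{V(S)}\sum_{j\ge0}2^{j/2-j\sigma}\le C\sqrt{V(S)} .
\]
Finally,
\[
O_S(I)-|S|\mu(I)-\int_Ig=\sum_{u\in S}\big(\mathbf 1_I(X_u)-\Qq\mathbf 1_I(X_{u^-})\big).
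\]
When sisters are grouped together, the right side is a martingale. Its increments are bounded by $2$, and its conditional variances add up to at most $v=2L|S||I|$. By Freedman's inequality \cite{Freedman}, it exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+4x))$. Take $x=C\log N\,(\sqrt{|S||I|}+1)$, and sum over the at most $2N$ dyadic intervals of length at least $1/N$. \qed

\end{document}
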